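\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}

\begin{document}

\title{Limits of Eigenvalue-Based Delay Bounds for Attitude Consensus on Directed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how much link-dependent communication delay can be certified from the Laplacian eigenvalues when $N$ spacecraft on a strongly connected directed graph use the consensus law of Nair and Subbarao with a fixed damping gain. The answer is governed by the peak gain $M>1$ of one spacecraft. A time domain argument gives an eigenvalue bound that is valid for arbitrarily varying delays whenever the undelayed formation reaches consensus. The bound is at least $cM^{-N}$ on a class of spectra containing that of the complete graph. The class is defined by uniform stability and spectral gap, a bounded square sum of the adjacency eigenvalues, and traces of powers bounded away from zero. A frequency domain construction shows that on this class no eigenvalue bound is better by more than a factor $N^{1+o(1)}$. For large $N$, each such spectrum also belongs to a weighted graph on $N$ spacecraft that loses consensus under a constant delay of at most $N^{1+o(1)}M^{-N}$ on a single link. Two families with equal weights are also treated. Kautz graphs of fixed degree $d\ge2$ have a delay margin of exact order $N^{-\log_d M}$. A family with two neighbors per spacecraft, whose only nonzero Laplacian eigenvalues are $1$ and $3/2$, has an exponentially small margin.
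\end{abstract}

\section{Introduction}

Conditions for second-order consensus are usually stated in terms of the eigenvalues of the graph Laplacian \cite{ren}. Without delays, or with constant delays that are the same on all links, the closed loop splits into modes, and such conditions are exact even on directed graphs \cite{yu,cepeda}. For constant delays that differ between links, \cite{bliman} shows that the largest eigenvalue still determines the margin of single integrators on undirected graphs, and \cite{munz} gives conditions for higher-order agents on undirected graphs that do not depend on the size of the network. Nair and Subbarao \cite{nair} consider spacecraft on a directed graph, with undelayed self-feedback and asymmetric time-varying link delays. They propose a delay bound computed from the damping gain, the eigenvalues and their multiplicities.

Several works indicate that eigenvalues can mislead. \cite{seiler} shows that double integrators amplify disturbances along a chain, although the chain stays stable. \cite{tegling} proves that second-order consensus is lost in families of directed graphs in which a sufficiently complex Laplacian eigenvalue approaches the origin. \cite{nishikawa} shows that optimized networks can be very sensitive to changes of structure. The closest statement to the present one is in \cite{peng}, where the network spectrum is shown not to decide stability exactly when the nodes have different gains. For Markov chains, \cite{srw} and \cite{mehta} construct stochastic matrices with a large spectral gap and with slow mixing or poor expansion. These works do not determine how much heterogeneous delay a given spectrum guarantees.

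This paper determines that quantity for the control law of \cite{nair}, up to a factor $N^{1+o(1)}$, on the class of spectra defined by conditions (S1)--(S3) below. Theorem \ref{th:bound} gives a valid eigenvalue bound. Theorem \ref{th:main} shows that on this class the bound is at least $cM^{-N}$, and that a cospectral weighted graph has margin at most $N^{1+o(1)}M^{-N}$. In particular, the complete graph tolerates a delay independent of $N$, while a graph with the same spectrum tolerates only an exponentially small one. No nonzero Laplacian eigenvalue approaches the origin, and all the undelayed formations reach consensus. The bound of \cite{nair} therefore cannot be repaired by a change of constants. Theorems \ref{th:kautz} and \ref{th:two} show that vanishing margins occur with equal weights as well.

Some of the tools are known. The small-gain argument follows the outline of \cite{nair,kao}, with an added estimate for the undamped common motion. The resolvent estimate is of the type proved in \cite{davies,szehr}. Positive traces are the usual hypothesis for realizing a spectrum by a nonnegative matrix \cite{boyle,laffey}, although those constructions add zero eigenvalues and the present one does not. Placing a shift register in front of a smaller realization is a standard device for positive systems \cite{benvenuti}.

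\section{Problem Formulation}

\subsection{Control Law}

A \emph{graph} is an irreducible nonnegative $N\times N$ matrix $\A=[a_{ij}]$ with zero diagonal and unit row sums. Spacecraft $i$ listens to spacecraft $j$ when $a_{ij}>0$. The Laplacian is $L=I-\A$, so $L$ and $\A$ carry the same spectral information. The eigenvalue $1$ of $\A$ is simple, and the other eigenvalues are called \emph{nontrivial}.

In \cite{nair}, attitude is described by Modified Rodrigues Parameters (MRPs), and feedback linearization turns each of the three coordinates into a double integrator. Under the control law proposed there, each coordinate obeys
\begin{equation}\label{eq:loop}
\ddot x_i(t)+\gamma\dot x_i(t)+x_i(t)=\sum_{j}a_{ij}\,y_j\bigl(t-\tau_{ij}(t)\bigr),\qquad y_j=x_j+\gamma\dot x_j .
\end{equation}
Here $\tau_{ij}$ is the delay with which $i$ hears $j$. The gain $\gamma>0$ is fixed throughout.

\subsection{Consensus and Delay Margin}

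As in \cite{nair}, consensus is measured in MRP coordinates. It means that $x_i-x_j\to0$ and $\dot x_i-\dot x_j\to0$ for all $i,j$ and every $C^1$ initial history. The \emph{delay margin} $h^*(\A)$ is the supremum of the numbers $h$ such that consensus holds for all measurable delays with values in $[0,h]$.

The lower bounds on $h^*$ below allow all measurable delays, and the upper bounds use only constant delays. Both therefore remain valid under any rate constraints $|\dot\tau_{ij}|\le d_{ij}$.

\subsection{Peak Gain}

The transfer function of one spacecraft is
$$G(s)=\frac{1+\gamma s}{s^2+\gamma s+1},\qquad |G(\ii\omega)|^{-2}=1+\frac{\omega^4-2\omega^2}{1+\gamma^2\omega^2}.$$
The maximum $M$ of $|G|$ on $\re s\ge0$ is attained at $s_0=\ii\omega_0$, where
$$\omega_0^2=\frac{2}{1+\sqrt{1+2\gamma^2}},\qquad M=\frac1{\sqrt{1-\omega_0^4}}>1 .$$
Put $z_0=G(s_0)$. The nonconstant function $\log(G(s)/z_0)$ vanishes at $s_0$ and has nonpositive real part on a half-disc to the right of $s_0$. Its leading term must therefore be linear with a negative coefficient, that is,
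\begin{equation}\label{eq:beta}
\beta:=-G'(s_0)/G(s_0)>0 .
\end{equation}

A number $\lambda$ is called \emph{stable} if $1-\lambda G(s)\ne0$ on $\re s\ge0$, or equivalently if $s^2+(1-\lambda)(1+\gamma s)$ is Hurwitz. All $\lambda\in[-1,1)$ and all $|\lambda|<1/M$ are stable. The undelayed formation reaches consensus exactly when every nontrivial eigenvalue of $\A$ is stable \cite{ren,yu}.

\section{Stability Analysis}

\subsection{Time Domain Approach: A Valid Eigenvalue Bound}

Let $\pi>0$ satisfy $\pi^T\A=\pi^T$ and $\pi^T\one=1$, and put $|x|_\pi^2=\sum_i\pi_i|x_i|^2$. By Jensen's inequality, $\A$ is a contraction in this norm. Let $\A_0$ be its restriction to the invariant subspace $\{\pi^Tx=0\}$, which is the orthogonal complement of $\one$.

\begin{lemma}[Small gain]\label{le:gain}
Suppose that all nontrivial eigenvalues of $\A$ are stable, and let
$$K=\sup_{\omega>0}\bigl\|\omega\, G(\ii\omega)\,(I-G(\ii\omega)\A_0)^{-1}\bigr\|_\pi .$$
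Then $h^*(\A)\ge 1/(2K+2)$.
\end{lemma}
\emph{Proof}\\
Let the delays lie in $[0,h]$ with $h=1/(2K+2)$. For $t\ge h$, Eq.~\eqref{eq:loop} reads
$$\ddot x=-Ly-w,\qquad w_i(t)=\sum_ja_{ij}\int_{t-\tau_{ij}(t)}^t\dot y_j(s)\,ds .$$
Put $v=\pi^T\dot x$, $\xi=x-(\pi^Tx)\one$ and $w_0=w-(\pi^Tw)\one$. Then
$$\dot v=-\pi^Tw,\qquad \ddot\xi+L(\xi+\gamma\dot\xi)=-w_0,\qquad \dot y-v\one=\gamma\dot v\one+(\dot\xi+\gamma\ddot\xi).$$
The system for $\xi$ is exponentially stable, and its transfer function from $w_0$ to $\dot\xi+\gamma\ddot\xi$ is $-sG(I-G\A_0)^{-1}$. Letting $\omega\to\infty$ shows that $K\ge\gamma$. Write $\|\cdot\|$ for the norm of $L_2(h,T)$, and $C$ for constants independent of $T$. By orthogonality,
\begin{equation}\label{eq:K}
\|\dot y-v\one\|\le K\|w\|+C .
\end{equation}

Define $\tau_i=\sum_ja_{ij}\tau_{ij}$, $\bar\tau=\sum_i\pi_i\tau_i$, $p=\sqrt{\bar\tau}\,|v|$ and
$$E(t)^2=\int_{t-h}^t|\dot y(s)-v(t)\one|_\pi^2\,ds .$$
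Write $w_i=\tau_iv+g_i$. The Cauchy--Schwarz inequality gives
$$g_i(t)^2\le\tau_i(t)\sum_ja_{ij}\int_{t-h}^t|\dot y_j(s)-v(t)|^2ds .$$
Since $\pi^T\A=\pi^T$, it follows that $|g|_\pi\le\sqrt h\,E$ and $|\pi^Tg|\le\sqrt{\bar\tau}\,E$. Hence
$$|w|_\pi\le\sqrt h\,(p+E),\qquad \frac{d}{dt}v^2\le-2p^2+2pE\le E^2-p^2 .$$
The second inequality gives $\|p\|\le\|E\|+C$, and the first then gives $\|w\|\le2\sqrt h\,\|E\|+C$.

Finally, $|v(s)-v(t)|\le\int_{t-h}^t|\dot v|$ for $s\in[t-h,t]$. Together with Eq.~\eqref{eq:K}, this yields
$$\|E\|\le\sqrt h\,\bigl(\|\dot y-v\one\|+h\|\dot v\|\bigr)+C\le\sqrt h\,(K+h)\|w\|+C .$$
As $2h(K+h)<1$, the norm $\|w\|$ is bounded independently of $T$. The state $(\xi,\dot\xi)$ of a stable system with an $L_2$ input tends to zero. $\blacksquare$

\medskip
The next lemma bounds $K$ by eigenvalues. It is a variant of the estimates in \cite{davies,szehr}, and its short proof is included for completeness.

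\begin{lemma}[Resolvent of a contraction]\label{le:res}
Let $T$ be a contraction on a finite-dimensional Hilbert space with $\prod_{k=1}^m(T-\lambda_kI)=0$, where $|\lambda_k|\le1$. If $\lambda_kz\ne1$ for all $k$, then
\begin{equation}\label{eq:Phi}
\|z(I-zT)^{-1}\|\le\Phi(z):=\sum_{k=1}^m\frac{(1+|\lambda_k|)\,|z|}{|1-\lambda_kz|}\prod_{l<k}\left|\frac{z-\bar\lambda_l}{1-\lambda_lz}\right| .
\end{equation}
\end{lemma}
\emph{Proof}\\
By scaling $T$ and passing to the limit, we may assume that $|\lambda_k|<1$. The operators $B_k=(T-\lambda_kI)(I-\bar\lambda_kT)^{-1}$ are commuting contractions with product zero. With $c_k=(z-\bar\lambda_k)/(1-\lambda_kz)$,
$$I=\sum_{k=1}^m\Bigl(\prod_{l<k}c_lB_l\Bigr)(I-c_kB_k),\qquad I-c_kB_k=\frac{1-|\lambda_k|^2}{1-\lambda_kz}(I-zT)(I-\bar\lambda_kT)^{-1}.$$
Multiply the first identity by $z(I-zT)^{-1}$ and use $\|(I-\bar\lambda_kT)^{-1}\|\le(1-|\lambda_k|)^{-1}$. $\blacksquare$

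\begin{theorem}\label{th:bound}
Suppose that all nontrivial eigenvalues of the graph $\A$ are stable. List them as $\lambda_1,\dots,\lambda_m$, repeating each at least as often as the size of its largest Jordan block, and define $\Phi$ by Eq.~\eqref{eq:Phi}. Then
\begin{equation}\label{eq:hsp}
h^*(\A)\ \ge\ \Bigl(2+2\sup_{\omega>0}\omega\,\Phi\bigl(G(\ii\omega)\bigr)\Bigr)^{-1}>0 .
\end{equation}
\end{theorem}
\emph{Proof}\\
Apply Lemma \ref{le:res} to $\A_0$ and insert the result in Lemma \ref{le:gain}. The supremum is finite because $\omega|G(\ii\omega)|$ is bounded and each $|1-\lambda_kG(\ii\omega)|$ is bounded away from zero. $\blacksquare$

\medskip
When the eigenvalues are listed with their algebraic multiplicities, in any order, the bound in Eq.~\eqref{eq:hsp} is denoted by $h_{\rm sp}(\A)$. It uses only the spectrum and $\gamma$.

\subsection{Frequency Domain Approach: A Cospectral Formation}

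For constant delays, put $\A(s)=[a_{ij}e^{-s\tau_{ij}}]$. A \emph{characteristic root} is a number $s$ with $G(s)\A(s)\varphi=\varphi$ for some $\varphi\ne0$. It gives the solution $e^{st}\varphi$ of Eq.~\eqref{eq:loop}. All the instability proofs end with the following lemma.

\begin{lemma}[Unstable root]\label{le:root}
Consider a sequence of graphs with constant delays whose maximum tends to zero, and a corresponding sequence of integers $n\to\infty$. Let functions $\psi_n$ be holomorphic on a fixed neighborhood of $s_0$ and converge uniformly there to $\psi$, with $|\psi(s_0)|>1$. Suppose that every solution of
\begin{equation}\label{eq:root}
\psi_n(s)\,\bigl(G(s)/M\bigr)^n=1
\end{equation}
in this neighborhood is a characteristic root of the corresponding formation. Then all but finitely many of the formations have a solution whose disagreement grows exponentially.
\end{lemma}
\emph{Proof}\\
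Choose $\zeta_n$ with $e^{\beta\zeta_n}=\psi(s_0)(z_0/M)^n$ and $|\operatorname{Im}\zeta_n|\le\pi/\beta$. Then $\re\zeta_n=\beta^{-1}\ln|\psi(s_0)|$ is a positive constant. For $s=s_0+\zeta/n$, Eq.~\eqref{eq:beta} shows that the left side of Eq.~\eqref{eq:root} is $e^{-\beta(\zeta-\zeta_n)}+o(1)$, uniformly for bounded $\zeta$. Rouch\'e's theorem on a small circle of fixed radius about $\zeta_n$ gives roots $s_n\to s_0$ with $\re s_n>0$.

The associated vector $\varphi$ is not a multiple of $\one$ for large $n$, because the entries of $G(s_n)\A(s_n)\one$ tend to $z_0\ne1$. The real or imaginary part of $e^{s_nt}\varphi$ is the required solution. $\blacksquare$

\medskip
The graph to be built is a long chain with weak links back to its first node. The chain amplifies the frequency $\omega_0$ by roughly $M^N$. The weights are chosen so that this amplification cancels in the characteristic polynomial, and a delay on one link undoes the cancellation. The next lemma shows that the required weights are positive.

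\begin{lemma}[Positive weights]\label{le:pos}
Fix $\rho>1$, and let $\|\cdot\|$ be the supremum norm on $|z|\le\rho^2$. Let $Q$ be holomorphic and without zeros on a neighborhood of this disc, with
$$zQ'(z)/Q(z)=\sum_{k\ge1}(1-t_k)z^k,\qquad t_k\ge c_0>0\quad(k\ge2).$$
There is $\delta_0\in(0,1-\rho^{-1/2}]$ with the following property. Let $0<\delta\le\delta_0$ and $q=1-\delta$. Let $Q_1,Q_2$ be real polynomials of the form $1+z+O(z^2)$ with $\|Q_1-Q\|\le\delta_0$ and $\|Q_2-Q_1\|\le\delta^2$. Then
\begin{equation}\label{eq:f}
\frac{(1-z)Q_1(z)}{(1-qz)Q_2(qz)}=1-\sum_{k\ge2}f_kz^k,\qquad f_k\ge\tfrac12c_0\delta q^k,\qquad f_k=\kappa q^k+O(\rho^{-k}),
\end{equation}
for some $\kappa\in[\delta/2,2\delta]$. The implied constant depends only on $Q$ and $\rho$.
\end{lemma}
\emph{Proof}\\
Neither the numerator nor the denominator has a linear term, so the quotient has none. Let $U(z)=Q_1(z)/Q_2(qz)=\sum_kU_kz^k$. On $|z|\le\rho$ we have $Q_2(qz)=Q_1(z)-\delta zQ_1'(z)+O(\delta^2)$. For small $\delta_0$ it follows that $U=1+\delta zQ'/Q+O(\delta\delta_0)$ there. Cauchy's estimates give, for $k\ge1$,
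$$U_k=\delta(1-t_k)+O(\delta\delta_0\rho^{-k}),\qquad 1-t_k=O(\rho^{-k}).$$
Let $T_k=q^k\sum_{l\le k}U_lq^{-l}$ be the coefficients of $U(z)/(1-qz)$. Since $q\rho\ge\sqrt\rho$,
$$T_k=q^k(1+O(\delta)),\qquad T_k=q^kU(1/q)+O(\delta\rho^{-k}).$$
Now $f_k=T_{k-1}-T_k=\delta T_{k-1}-U_k$. Using $|q^{1-k}-1|\le k\delta q^{-k}$, we obtain
$$\frac{f_k}{\delta q^{k-1}}=1-(1-t_k)q^{1-k}+O(\delta_0)=t_k+O(\delta_0),$$
uniformly in $k$. This proves the lower bound when $\delta_0$ is small. The last assertion holds with $\kappa=\delta U(1/q)/q=\delta(1+O(\delta))$. $\blacksquare$

\medskip
For a matrix $W$ of order $m$, let $\Ob(W)$ be the observability matrix with rows $e_1^TW^l$, $0\le l<m$. Call $W$ a \emph{seed} if it is nonnegative and irreducible, has zero diagonal and spectral radius $1$, and $\Ob(W)$ is invertible. Write $\det(I-zW)=(1-z)Q_W(z)$. Then $Q_W=1+z+O(z^2)$, because $\tr W=0$.

\begin{lemma}[Attaching a chain]\label{le:chain}
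Let $W$ be a seed of order $m$, with $Wu=u$ and $u_1=1$. Let $\delta$, $Q_1$ and $Q_2=Q_W$ satisfy the hypotheses of Lemma \ref{le:pos}. Let $n\ge2$ and $\deg Q_1<n+m$. Put
$$b=\Ob(W)^{-1}\bigl(f_{n+1},\ f_{n+2}/q,\ \dots,\ f_{n+m}/q^{m-1}\bigr)^T .$$
Let $H$ be the matrix of order $n+m$ with first column $(0,f_2,\dots,f_n,b^T)^T$, with $H_{k,k+1}=1$ for $1\le k\le n$, with lower right block $qW$, and with all other entries zero. Then the following hold.
\begin{enumerate}
\item[(i)] $b=\kappa q^{n+1}u+O\bigl(\|\Ob(W)^{-1}\|_\infty\,\rho^{-n}\bigr)$ in each entry.
\item[(ii)] If $H_\theta$ is obtained by replacing the entry $H_{n,n+1}$ by $\theta$, then
$$\det(I-zH_\theta)=(1-z)Q_1(z)+(1-\theta)\,z^{n+1}\,e_1^T\adj(I-qzW)\,b .$$
\item[(iii)] If $b>0$, then $H$ is a seed with $Q_H=Q_1$ and $\det\Ob(H)=\det\Ob(qW)$.
\end{enumerate}
\end{lemma}
\emph{Proof}\\
(i) This follows from $\Ob(W)u=\one$, Eq.~\eqref{eq:f} and $q\rho>1$.

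(ii) Deleting the first row and column of $I-zH_\theta$ leaves a block triangular matrix with determinant $R(z)=\det(I-qzW)=(1-qz)Q_W(qz)$. Schur's formula gives
$$\det(I-zH_\theta)=R(z)\Bigl[1-\sum_{k=2}^nf_kz^k-\theta z^{n+1}e_1^T(I-qzW)^{-1}b\Bigr].$$
By the choice of $b$, we have $e_1^T(qW)^lb=f_{n+1+l}$ for $0\le l<m$. For $\theta=1$, Eq.~\eqref{eq:f} therefore shows that the right side agrees with $(1-z)Q_1(z)$ through order $n+m$. Both are polynomials of degree at most $n+m$, so they are equal. The formula for general $\theta$ follows.

(iii) The matrix $H$ is nonnegative and irreducible with zero diagonal. Setting $z=1$ in Eq.~\eqref{eq:f} gives $\sum f_k=1$. Hence $\det(I-zH)=R(z)(1-\sum f_kz^k)$ vanishes at $1$ and nowhere in $|z|<1$, so the spectral radius is $1$. Replacing the first column of $H$ by zero multiplies $\Ob(H)$ on the left by a unit lower triangular matrix. After this replacement, the observability matrix is $\operatorname{diag}(I_n,\Ob(qW))$. $\blacksquare$

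\medskip
Now fix a compact set $\mathcal K$ of stable numbers in the open unit disc, and constants $C_0,c_0>0$. Consider the graphs whose nontrivial eigenvalues $\lambda_1,\dots,\lambda_{N-1}$ satisfy
\begin{enumerate}
\item[(S1)] $\lambda_l\in\mathcal K$ for all $l$,
\item[(S2)] $\sum_l|\lambda_l|^2\le C_0$,
\item[(S3)] $\tr\A^k=1+\sum_l\lambda_l^k\ge c_0$ for all $k\ge2$.
\end{enumerate}
For example, let every spacecraft listen with equal weights to at least $\alpha N$ others, where $\alpha\in(1/2,1)$ is fixed. Schur's inequality gives $\sum_l|\lambda_l|^2\le\alpha^{-1}-1<1$, and so (S2) and (S3) hold. Condition (S1) holds for every $\gamma$ if the links are two-way, since the eigenvalues are then real. For one-way links it holds whenever $M^2(\alpha^{-1}-1)<1$.

\begin{theorem}\label{th:main}
Fix $\gamma$, $\mathcal K$, $C_0$ and $c_0$. There is $c>0$, and for every $\varepsilon>0$ there is $N_0$, such that every graph $\A$ on $N$ spacecraft satisfying (S1)--(S3) has the following properties.
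\begin{enumerate}
\item[(a)] $h^*(\A)\ge h_{\rm sp}(\A)\ge cM^{-N}$.
\item[(b)] If $N\ge N_0$, there is a graph $\A'$ on $N$ spacecraft with the same characteristic polynomial as $\A$ and with
$$h^*(\A')\le N^{1+\varepsilon}M^{-N}.$$
A constant delay of at most this size on one link of $\A'$, with all other links undelayed, produces exponentially growing disagreement.
\end{enumerate}
\end{theorem}
\emph{Proof}\\
(a) Let $z=G(\ii\omega)$. By compactness, there is $\eta>0$ with $|1-\lambda z|\ge\eta$ for all $\lambda\in\mathcal K$ and all $\omega$. Also $\omega|z|$ is bounded. It therefore suffices to bound the sum over $k$ of the products in Eq.~\eqref{eq:Phi} by $O(M^N)$.

If $|z|\le1$, each factor is at most $1$, because
$$|z-\bar\lambda|^2-|1-\lambda z|^2=(|z|^2-1)(1-|\lambda|^2).$$
The sum is then at most $N$. If $1\le|z|\le M$, expanding the logarithms gives
$$\left|\frac{z-\bar\lambda}{1-\lambda z}\right|\le M\exp\bigl(\re(\lambda z-\bar\lambda/z)+C|\lambda|^2\bigr),$$
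where $C$ depends only on $\eta$ and $M$. Since $\tr\A=0$, condition (S2) yields
$$\Bigl|\sum_{l<k}\lambda_l\Bigr|=\Bigl|1+\sum_{l\ge k}\lambda_l\Bigr|\le1+\sqrt{C_0(N-k)} .$$
The sum of the products is thus at most $C'\sum_{k<N}M^ke^{C'\sqrt{N-k}}=O(M^N)$.

\medskip
(b) It suffices to show that every sequence of graphs satisfying (S1)--(S3), with $N\to\infty$, has a subsequence along which the conclusion eventually holds.

\emph{Step 1: a limit function.} Let $Q^{(N)}(z)=\prod_l(1-\lambda_lz)=1+z+O(z^2)$. From $\ln|1-w|\le-\re w+|w|^2/2$ we get
\begin{equation}\label{eq:growth}
|Q^{(N)}(z)|\le\exp\bigl(|z|+C_0|z|^2/2\bigr).
\end{equation}
By Montel's theorem, a subsequence converges locally uniformly to an entire function $Q$ with $Q(0)=1$. Choose $\rho>1$ with $\rho^2\max_{\mathcal K}|\lambda|<1$. By (S1) and Hurwitz's theorem, $Q$ has no zero in $|z|\le\rho^2$, and $Q(z_0)\ne0$. The logarithmic derivative of $Q^{(N)}$, multiplied by $z$, is $\sum_{k\ge1}(1-\tr\A^k)z^k$. By (S3), Lemma \ref{le:pos} applies to $Q$ and supplies $\delta_0$.

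Put $m=\lceil\varepsilon\ln N/(2\ln M)\rceil$, and let $\tilde Q^{(N)}$ consist of the terms of $Q^{(N)}$ of degree less than $m$. Cauchy's estimate and Eq.~\eqref{eq:growth} give $\|Q^{(N)}-\tilde Q^{(N)}\|=O(r^{-m})$ for every fixed $r>1$. Hence, for large $N$,
\begin{equation}\label{eq:trunc}
\|Q^{(N)}-\tilde Q^{(N)}\|\le N^{-2}.
\end{equation}

\emph{Step 2: a fixed seed.} Take one graph $\A_1$ of the subsequence, of order $m_0$, with $\|Q^{(m_0)}-Q\|<\delta_0^2/2$. Let $S$ be the cyclic shift of order $m_0$, and let $W=(1-\theta)\A_1+\theta S$. The polynomial $\theta\mapsto\det\Ob(W)$ is nonzero at $\theta=1$. For a small $\theta>0$, therefore, $W$ is a seed with $\|Q_W-Q\|<\delta_0^2/2$. It stays fixed as $N\to\infty$.

\emph{Step 3: a seed of logarithmic size.} Apply Lemma \ref{le:chain} to $W$ with $\delta=\delta_0$, $Q_1=\tilde Q^{(N)}$ and $n=m-m_0$. The hypotheses hold for large $N$, because $\|\tilde Q^{(N)}-Q\|\to0$. Since $q\rho>1$ and $n\to\infty$, part (i) gives $b\ge\frac12\kappa q^{n+1}u>0$ for large $N$. We obtain a seed $W_N$ of order $m$ with $Q_{W_N}=\tilde Q^{(N)}$.

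The row sums of $W_N$ are bounded independently of $N$, so the entries of $\Ob(W_N)$ are at most $e^{O(m)}$. By part (iii), $\det\Ob(W_N)$ is a nonzero constant. The Perron vector $u$ of $W_N$ with $u_1=1$ satisfies $u=W_Nu\ge W_Ne_1$. Cramer's rule and the lower bounds on $f_k$ and $b$ now give
\begin{equation}\label{eq:cond}
\|\Ob(W_N)^{-1}\|_\infty\le e^{O(m^2)},\qquad \min_iu_i\ge e^{-O(m)} .
\end{equation}

\emph{Step 4: the cospectral graph.} Apply Lemma \ref{le:chain} again, now to $W_N$, with $\delta=1/N$, $Q_1=Q^{(N)}$ and $n=N-m$. Equation \eqref{eq:trunc} verifies the hypotheses. The number $\nu_N=\kappa q^{n+1}$ is now of exact order $1/N$. By part (i) and Eq.~\eqref{eq:cond},
\begin{equation}\label{eq:b}
b=\nu_Nu+O(\rho^{-N/2}),
\end{equation}
and so $b>0$ for large $N$. The resulting seed $H$ has order $N$, and $\det(I-zH)=\det(I-z\A)$. Let $D$ be the diagonal matrix formed from its Perron vector. Then $\A'=D^{-1}HD$ is a graph with the characteristic polynomial of $\A$.

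\emph{Step 5: the delay.} Let spacecraft $n$ hear spacecraft $n+1$ with constant delay $\tau$, and leave all other links undelayed. Then $\A'(s)=D^{-1}H_\theta D$ with $\theta=e^{-s\tau}$. For bounded $z$, the entries of $\adj(I-qzW_N)$ are at most $e^{O(m)}$ in modulus, and
$$e_1^T\adj(I-qzW_N)u=\tilde Q^{(N)}(qz)\to Q(z)$$
locally uniformly. With $z=G(s)$, part (ii) and Eq.~\eqref{eq:b} give the characteristic equation
$$(1-z)Q^{(N)}(z)+(1-e^{-s\tau})\,\nu_N\,z^{n+1}\bigl(Q(z)+o(1)\bigr)=0,$$
where the error is uniform near $s_0$. Choose
$$\tau=\frac{\Theta}{\nu_NM^{n+1}},\qquad \Theta=\frac{2|1-z_0|}{\omega_0}.$$
Since $Q(z_0)\ne0$, the equation has the form \eqref{eq:root} with exponent $n+1$ and limit $\psi(s)=-\Theta s/(1-G(s))$. Here $|\psi(s_0)|=2$, so Lemma \ref{le:root} applies. Finally, $\tau=O(NM^{m-N})=O(N^{1+\varepsilon/2}M^{-N})$. $\blacksquare$

\medskip
A sufficient condition that uses only the spectrum must return the same bound for $\A$ and $\A'$. On the class (S1)--(S3), it can therefore exceed $h_{\rm sp}$ by at most a factor $N^{1+o(1)}$. The next corollary shows that knowledge of the Jordan form need not help.

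\begin{corollary}\label{co:similar}
Fix $\gamma>0$, and let $S$ be the cyclic shift of order $N$. Let $\A$ be either the complete graph $(\one\one^T-I)/(N-1)$ or the circulant $(\one\one^T-I+S)/N$. As $N\to\infty$, $h^*(\A)$ stays bounded away from zero, while a cospectral graph $\A'$ has
$$cM^{-N}\le h^*(\A')\le N^{1+o(1)}M^{-N}.$$
For the circulant, all eigenvalues are simple, so the two Laplacians are diagonalizable and similar.
\end{corollary}
\emph{Proof}\\
The nontrivial eigenvalues are $-1/(N-1)$ in the first case and $(e^{2\pi\ii l/N}-1)/N$, $1\le l<N$, in the second. They have modulus at most $2/N$, so (S1)--(S3) hold for large $N$ and Theorem \ref{th:main} applies. Both matrices are normal and doubly stochastic, whence $\|\A_0\|_\pi\le2/N$. The constant $K$ of Lemma \ref{le:gain} is therefore bounded. $\blacksquare$

\medskip
The bound in \cite[Theorem 2]{nair} is the infimum over $\omega>0$ of
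$$\Bigl[(1+\gamma)\,\omega\max_i\sum_{k=1}^{p_i}|\ii\omega-s_i|^{-k}\Bigr]^{-1},$$
where the $s_i$ are the eigenvalues of the undelayed closed loop and the $p_i$ are their multiplicities. If the multiple eigenvalue $0$ is included, the infimum is zero and no delay is certified. Suppose that it is omitted, and take $\gamma=5$ and the graph $\A'$ that is cospectral with the circulant. The gain condition of \cite{nair} holds. Each $p_i$ is at most $6$, counting all three axes, and the $s_i$ approach the roots of $s^2+\gamma s+1$. The infimum thus stays bounded away from zero. By Corollary \ref{co:similar}, the statement is false for large $N$ under this reading.

\section{Examples with Equal Weights}

The graph of Theorem \ref{th:main} has carefully chosen weights. In the two explicit families below, each spacecraft simply averages a fixed number of neighbors.

\subsection{Kautz Graphs}

Fix $d\ge2$. The Kautz graph has the $N=(d+1)d^n$ nodes $(a;\ell_1,\dots,\ell_n)$, where $a\in\mathbb Z_{d+1}$ and $\ell_k\in\{1,\dots,d\}$. Such a node listens with weights $1/d$ to the nodes $(a+\ell_1;\ell_2,\dots,\ell_n,\ell)$, $1\le\ell\le d$. The graph is strongly connected and has no loops.

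\begin{theorem}\label{th:kautz}
Fix $\gamma>0$ and $d\ge2$. The nonzero Laplacian eigenvalues of the Kautz graph are $1$ and $1+1/d$. There is $c>0$ such that, as $n\to\infty$,
$$cM^{-n}\le h^*\le\bigl(d/\omega_0+o(1)\bigr)M^{-n}.$$
Thus $h^*$ has exact order $N^{-\log_dM}$, and Theorem \ref{th:bound} is sharp on this family up to a constant factor.
\end{theorem}
\emph{Proof}\\
The matrix $\A^n$ maps every vector to a function of $a+\ell_1+\dots+\ell_n\in\mathbb Z_{d+1}$. On such functions, $\A$ acts as the complete graph on $d+1$ nodes. Hence $\A_0^n(\A_0+I/d)=0$. Theorem \ref{th:bound}, with the list consisting of $-1/d$ and $n$ zeros, gives the lower bound.

For the upper bound, put the delay $\tau$ on the links with $\ell=\ell_1$ and no delay on the others. Let $\chi$ be a nonzero function on $\{1,\dots,d\}$ with sum zero. Put $z=G(s)$, $r=(e^{-s\tau}-1)/d$ and $p=1+r$. Then $\A(s)$ maps the vector $\chi(\ell_k)$ to $p\,\chi(\ell_{k+1})$ for $k<n$, and maps $\chi(\ell_n)$ to $r\,\chi(\ell_1)$. The nonzero vector
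$$\varphi=\sum_{k=1}^n(zp)^{k-1}\chi(\ell_k)$$
therefore satisfies $z\A(s)\varphi=\varphi$ whenever $z^np^{n-1}r=1$. For $\tau=\Theta M^{-n}$, this is Eq.~\eqref{eq:root} with $\psi_n=M^np^{n-1}r\to-\Theta s/d$. Lemma \ref{le:root} applies for every $\Theta>d/\omega_0$. $\blacksquare$

\subsection{Two Neighbors and an Exponentially Small Margin}

\begin{theorem}\label{th:two}
For every $\gamma>0$ there are $\vartheta\in(0,1)$ and graphs with arbitrarily large $N$ that have the following properties. Each spacecraft listens to exactly two others with weights $1/2$. The Laplacian eigenvalues are $0,\frac32,\frac32,1,\dots,1$. Some choice of constant delays not exceeding $\vartheta^N$ produces exponentially growing disagreement.
\end{theorem}
\emph{Proof}\\
Let $B$ be the matrix with indices $0,\dots,m-1$ whose nonzero entries are $B_{r,0}=1/2$ for all $r$ and $B_{r,r+1}=1/2$ for $r<m-1$. It is primitive, and
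$$R(z):=\det(I-zB)=1-\sum_{k=1}^m(z/2)^k .$$
Its Perron root $q$ tends to $1$ as $m\to\infty$, and $R(z_0)$ cannot vanish for two consecutive values of $m$. Fix $m\ge2$ with $qM>1$ and $R(z_0)\ne0$.

For $n\ge m$, define an automaton on the letters $1$ and $2$. Its states are a hub $*$ and the pairs $(r,k)$ with $0\le r<m$ and $r<k\le n$. With $k^+=\min(k+1,n)$, its transitions are
$$*\xrightarrow{1}*,\qquad *\xrightarrow{2}(0,1),\qquad (r,k)\xrightarrow{2}(0,k^+),\qquad (r,k)\xrightarrow{1}\begin{cases}(r+1,k^+),&r<m-1,\\ *,&r=m-1.\end{cases}$$
Once $m$ letters have been read, the state is $*$ exactly when the last $m$ letters are ones. Otherwise $r$ counts the trailing ones, and $k$ counts the steps since the last visit to $*$, up to a maximum of $n$. After $n+m$ letters, the state no longer depends on the initial state.

The spacecraft are the pairs $(a,u)$, with $a\in\mathbb Z_3$ and $u$ a state. Spacecraft $(a,u)$ listens to $(a+\ell,u\cdot\ell)$ for $\ell=1,2$, where $u\cdot\ell$ is the successor of $u$ under $\ell$. There are no loops, and $N\le3mn$. From any node, a word of $m$, $m+1$ or $m+2$ ones reaches any given node $(a,*)$. From $*$, a word of $k-r$ twos followed by $r$ ones reaches $(r,k)$. The graph is therefore strongly connected. The matrix $\A^{n+m}$ maps every vector to a function of $a$, and on these functions $\A$ has the eigenvalues $1,-\frac12,-\frac12$. All its other eigenvalues are zero.

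Put the delay $\tau$ on the links by which nodes with $k=n-1$ listen to nodes with $k=n$. We seek a solution of $z\A(s)\varphi=\varphi$, with $z=G(s)$, that is independent of $a$ and equals $1$ at the hub. Let $g=\frac z2(I-zB)^{-1}e_{m-1}$. The equations at the states $(r,k)$ are satisfied if $\varphi(r,k)$ is entry $r$ of the vector $\varphi_k$, where
$$\varphi_n=g,\qquad \varphi_k=g-(1-e^{-s\tau})(zB)^{n-k}g\quad(k<n).$$
The remaining equation, at the hub, is $1=\frac z2(1+e_0^T\varphi_1)$. Since $e_0^Tg=(z/2)^m/R(z)$, it reads
$$\frac{1-z}{R(z)}+\frac z2\,(1-e^{-s\tau})\,z^{n-1}e_0^TB^{n-1}g=0 .$$
By the Perron--Frobenius theorem, $q^{1-n}e_0^TB^{n-1}g\to c_1z/(1-qz)$ uniformly near $z_0$, with $c_1>0$. For $\tau=\Theta(qM)^{1-n}$, we obtain Eq.~\eqref{eq:root} with exponent $n-1$ and
$$\psi(s)=-\frac{\Theta\,c_1\,s\,z^2R(z)}{2(1-z)(1-qz)} .$$
Lemma \ref{le:root} applies once the constant $\Theta$ is large enough. Since $N\le3mn$, any $\vartheta$ with $(qM)^{-1/(3m)}<\vartheta<1$ works for large $n$. $\blacksquare$

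\subsection{Other Gains and Other Controllers}

For $\gamma=2$ the peak gain is $M=2/\sqrt3$. The quantity $M^{-N}$ then halves with roughly every five additional spacecraft, and the Kautz margin for $d=2$ decays approximately as $N^{-0.21}$. For the gain $\gamma=5$ simulated in \cite{nair}, $M\approx1.032$ and halving takes about $22$ spacecraft. The theorems are asymptotic, and these figures describe rates only.

The effect is not tied to the particular law \eqref{eq:loop}. Replace $G$ by any stable, strictly proper, real rational function with $G(0)=1$ and $G'(0)=0$. These two conditions say that a common drift at constant MRP rate solves the undelayed closed loop. The argument for Eq.~\eqref{eq:beta} shows that $G'$ cannot vanish at a point where $|G|$ attains its maximum on $\re s\ge0$. Hence $M>1$ and $\omega_0\ne0$, which is the obstruction behind string instability \cite{seiler}. The instability proofs in Theorems \ref{th:kautz} and \ref{th:two} use nothing else about $G$. The same is true of Theorem \ref{th:main}(b) for the spectra of Corollary \ref{co:similar}, where $Q(z)=e^z$. These upper bounds on the margin therefore hold for every fixed controller of this kind, with its own $M$ and $\omega_0$.

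\section{Summary and Conclusions}

Link-dependent delays were studied for the attitude consensus law of \cite{nair} at a fixed gain. An eigenvalue bound was proved for all strongly connected graphs on which the undelayed formation reaches consensus. For spectra satisfying (S1)--(S3), the largest delay that eigenvalues can certify was shown to lie between $cM^{-N}$ and $N^{1+o(1)}M^{-N}$, which determines its exponential rate. With equal weights, the exact order of the margin was found for Kautz graphs, and exponentially small margins were obtained with two neighbors per spacecraft. The remaining factor $N^{1+o(1)}$ was not removed, and the best rate for spectra outside (S1)--(S3) was not determined. Even near the spectrum of the complete graph, a delay guarantee that is independent of the size of the formation needs more than eigenvalues, for instance the resolvent norm of Lemma \ref{le:gain}.

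\end{document}
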